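\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\hatX}{\hat{\mathbf{X}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}[2]{D_{\mathrm{KL}}[#1 \,\|\, #2]}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Generation Loss Is the Price of the 3 dB Gain\\ in Realistic Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Codecs with shared randomness, such as DiffC with a flow-based decoder, can produce perfectly realistic reconstructions with up to 3 dB less distortion than any deterministic encoder. We ask what becomes of this gain when the reconstruction is compressed again, with a new random seed each time. For every source and every perfectly realistic codec, the gain is gone after the second pass and has become a loss after the third. More precisely, if a codec beats the deterministic limit by a factor $1+\alpha$, then its distortion after $k$ passes is at least $1+\alpha+\dots+\alpha^{k-1}$ times its distortion after one. Running DiffC inside the cells of a fixed quantizer attains this bound for all $k$ at once, for white Gaussian data at every rate and for general continuous data at high rates. We determine all achievable distortion sequences for multivariate Gaussians, and give a single-letter formula for the trade-off between rate, first-pass distortion and long-run distortion of any bounded memoryless source. Finally, we show that the distortion of DiffC itself grows at most linearly in $k$ on any bounded source.
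\end{abstract}

\section{Introduction}

We study what happens when data is compressed more than once by a codec with \emph{perfect realism}, that is, a codec whose output has the distribution of its input. Images are routinely decoded, passed on and encoded again, and the error that builds up is called \emph{generation loss}. Realism makes the problem harder to avoid. An ordinary encoder may recognize its own output and reproduce it, but no test can tell a perfectly realistic reconstruction from an original.

Let $\delta$ be the smallest squared error allowed by Shannon's theory at a given rate. With a deterministic encoder, perfect realism raises this limit to $2\delta$ \citep{blau2019,yan2021}. If the decoder samples from the posterior, its output lies in the same quantization cell as the input, so further passes add no error. \citet{theis2022} introduced DiffC, which uses shared randomness to transmit a noisy copy of the data and then denoises it with a diffusion model. They showed that decoding with the probability flow halves the error of posterior sampling at high rates. For Gaussian data this brings the distortion from $2\delta$ down to nearly $\delta$. Each pass of DiffC draws new noise, however, so its errors accumulate. Can a better codec keep some of this 3 dB gain and still be as stable as a quantizer?

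We show that it cannot, and we find the exact exchange rate. Write $D_k$ for the distortion relative to the original after $k$ passes. Our main result (Theorem~\ref{thm:converse}) says that for every source, every perfectly realistic codec and every $\alpha\in[0,1]$,
\begin{align}
  D_1\le\frac{2\delta}{1+\alpha}
  \qquad\Longrightarrow\qquad
  D_k\ge\frac{2\delta}{1+\alpha}\,\bigl(1+\alpha+\dots+\alpha^{k-1}\bigr)
  \quad\text{for all }k\ge2.
  \label{eq:main}
\end{align}
The proof uses the symmetry of mutual information. The input of a codec is a low-rate description of its output, and under perfect realism the output is as hard to describe as the data. Every pass must therefore invent at least $\delta$ worth of new detail, in addition to forgetting as much.

Section~\ref{sec:setup} defines the problem and describes \emph{anchored DiffC}, a family of codecs that interpolates between quantization and DiffC. In Section~\ref{sec:analysis} we prove that this family is optimal for Gaussian sources and that it attains Eq.~\ref{eq:main} for general continuous sources at high rates. We also solve the long-run version of the problem for every bounded memoryless source, and bound the generation loss of DiffC from above.

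Rates are measured in nats. We write $I[A,B]$ for mutual information, $h$ for differential entropy, $W_2$ for the Wasserstein distance, and $A\sim B$ for equality in distribution. We abbreviate $\mmse(\X\mid A)=\E\|\X-\E[\X\mid A]\|^2$.

\section{Related work}

The best single-pass performance under perfect realism is well understood. With unlimited shared randomness, the optimal rate is the least mutual information of a coupling of the source with itself that meets the distortion constraint \citep{li2011,blau2019,theis2021coding}. \citet{theis2021advantages} showed that shared randomness can strictly help, and \citet{saldi2015} and \citet{wagner2022} determined how the benefit depends on its amount. The optimal noise for a multivariate Gaussian was derived by \citet{theis2022}. Later work has made DiffC practical \citep{vonderfecht2025} and extended it to imperfect realism \citep{wang2026}; see \citet{yang2026} and \citet{flamich2026} for surveys. These results concern $D_1$. Our Theorems~\ref{thm:gaussian} and~\ref{thm:longrun} contain the single-pass limits for deterministic encoders and for unlimited shared randomness as two ends of a larger trade-off.

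Generation loss in learned codecs has been measured by \citet{kim2020}. Closest to our question is the work of \citet{xu2024}, who showed that a deterministic encoder followed by posterior sampling is idempotent: encoding the reconstruction returns the same bits. This is the endpoint $\alpha=0$ of our family. We are not aware of an earlier lower bound on generation loss under a realism constraint, or of an analysis for codecs with shared randomness.

Mathematically, $D_k$ is the mean squared displacement of a stationary Markov chain. \citet{ball1992} showed that $D_k\le kD_1$ for reversible chains, and \citet{lee2013} gave diffusive lower bounds for random walks on transitive graphs. Our chains need not be reversible or have any symmetry. In our constructions, the use of a transport map to restore the exact output distribution follows \citet{li2011} and \citet{saldi2015}. The proof of Theorem~\ref{thm:diffc} controls the Jacobian of the probability flow by a one-sided Hessian bound, a technique of \citet{kim2012}.

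\section{Repeated compression}
\label{sec:setup}

Let the source $\X$ take values in $\mathbb{R}^M$ and have a finite second moment. Its distortion-rate function is
\begin{align}
  \delta(R)=\inf\bigl\{\E\|\X-\Y\|^2 : I[\X,\Y]\le R\bigr\},
\end{align}
with no constraint on the distribution of $\Y$.

A \emph{codec} consists of an encoder and a decoder that share a random seed, independent of the input. Given the seed, the encoder maps the input to a word of a prefix code, and the decoder maps this word to a reconstruction $\hatX$. Both may also use private randomness. The \emph{rate} is the expected length of the word, and it is at least $I[\X,\hatX]$. We call the codec \emph{realistic} if $\hatX\sim\X$.

Put $\X_0=\X$, and let $\X_{k+1}$ be the output of the codec on input $\X_k$, with all randomness drawn afresh. For a realistic codec, $\X_0,\X_1,\dots$ is a stationary Markov chain. The distortion of generation $k$ is
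\begin{align}
  D_k=\E\|\X_k-\X_0\|^2 .
\end{align}
A sequence $(d_k)_{k\ge1}$ is \emph{achievable at rate $R$} if for every $\eps>0$ there are a block length $n$ and a realistic codec for $n$ independent copies of $\X$ with rate at most $n(R+\eps)$ and with $D_k\le n(d_k+\eps)$ for all $k$. Realism must hold exactly for the whole block, and one codec must serve all generations.

Up to a rescaling, DiffC transmits $\Y=\X+\eta\U$, where $\U\sim\N(0,\mathbf{I})$. The decoder of DiffC-A samples from the posterior of $\X$ given $\Y$. The decoder of DiffC-F starts at $\y_\eta=\Y$ and follows the probability flow \citep{song2021}
\begin{align}
  \frac{d\y_r}{dr}=\frac{\y_r-m_r(\y_r)}{r},
  \qquad m_r(\y)=\E[\X\mid \X+r\U=\y],
  \label{eq:flow}
\end{align}
down to $r=0$. As in the analysis of \citet{theis2022}, the diffusion model is taken to be exact.

\emph{Anchored DiffC} first sends the index $J=q(\X)$ of a fixed quantizer, which we call the anchor. It then maps the distribution of the data within cell $J$ to a Gaussian with variances $v_i$, by an invertible transport map. If $\G$ is the centered image of $\X$, the codec uses the shared seed to transmit
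\begin{align}
  G_i'=\alpha_iG_i+\sqrt{(1-\alpha_i^2)v_i}\;U_i ,
  \label{eq:ar}
\end{align}
and the decoder applies the inverse map to $\G'$. Eq.~\ref{eq:ar} is DiffC-F for a Gaussian, with a separate noise level for each coordinate. The output lies in cell $J$, so all generations have the same anchor and the noise moves them only within one cell. Appendix~\ref{app:anchor} gives the details.

\section{An analysis of generation loss}
\label{sec:analysis}

We begin with Gaussian data, where the answer is explicit, and then turn to general sources.

\subsection{Standard normal distribution}

Let $X\sim\N(0,1)$, so that $\delta=e^{-2R}$, and put $\rho=\sqrt{1-\delta}$. One pass of DiffC-F has correlation $\rho$ with its input, and one pass of DiffC-A has correlation $\rho^2$. Together with an ideal vector quantizer followed by posterior sampling, this gives
\begin{align}
  \text{DiffC-F: } D_k=2(1-\rho^k),\qquad
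  \text{DiffC-A: } D_k=2(1-\rho^{2k}),\qquad
  \text{quantizer: } D_k=2\delta .
\end{align}
DiffC-F beats the quantizer in the first generation, ties in the second, and loses from then on.

Anchored DiffC divides the rate. For $0\le\alpha\le\rho$, it spends $\frac12\ln(1/v)$ on an anchor that leaves residual variance $v=\delta/(1-\alpha^2)$, and the remaining $-\frac12\ln(1-\alpha^2)$ on Eq.~\ref{eq:ar}. In the limit of long blocks,
\begin{align}
  D_k=2v(1-\alpha^k)=\frac{2\delta}{1+\alpha}\,\bigl(1+\alpha+\dots+\alpha^{k-1}\bigr),
  \label{eq:profile}
\end{align}
which is equality in Eq.~\ref{eq:main}. Table~\ref{tab:db} shows some values. The gain is of first order in $\alpha$ and the long-run loss is of second order, so the first decibel is cheap. The full 3 dB has an unbounded price.

\begin{table}[t]
\centering
\begin{tabular}{lrrrrr}
\toprule
$\alpha$ & $k=1$ & $k=2$ & $k=3$ & $k=10$ & $k\to\infty$\\
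\midrule
$0$      & $0$     & $0$ & $0$    & $0$    & $0$\\
$0.259$  & $-1.00$ & $0$ & $0.23$ & $0.30$ & $0.30$\\
$0.585$  & $-2.00$ & $0$ & $0.85$ & $1.80$ & $1.82$\\
$0.778$  & $-2.50$ & $0$ & $1.27$ & $3.67$ & $4.04$\\
$\to1$   & $-3.01$ & $0$ & $1.76$ & $6.99$ & $\infty$\\
\bottomrule
\end{tabular}
\caption{The distortion in Eq.~\ref{eq:profile}, in dB relative to the deterministic limit $2\delta$. A realistic codec that reaches an entry of the column $k=1$ cannot improve on any later entry of that row, whatever the source.}
\label{tab:db}
\end{table}

\subsection{Multivariate Gaussian}

For a general Gaussian, each principal component has its own anchor resolution and noise level. Every other realistic codec, linear or not, is matched or beaten in all generations by one such choice.

\begin{theorem}
\label{thm:gaussian}
Let $\X\sim\N(0,\diag(\lambda_1,\dots,\lambda_M))$ with $\lambda_i>0$. A sequence $(d_k)$ is achievable at rate $R$ if and only if there are $v_i\in(0,\lambda_i]$ and $\alpha_i\in[0,1)$ such that
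\begin{align}
  R\ge\frac12\sum_i\ln\frac{\lambda_i}{v_i(1-\alpha_i^2)}
  \qquad\text{and}\qquad
  d_k\ge2\sum_iv_i(1-\alpha_i^k)\quad\text{for all }k\ge1 .
  \label{eq:gaussian}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gaussian}.
\end{proof}

If we minimize a positively weighted sum of $R$, $d_1$ and $\sup_kd_k$, the solution has the form
\begin{align}
  v_i=\min(\lambda_i,w),\qquad
  \alpha_i=\Bigl(\sqrt{v_i^2+\theta^2}-\theta\Bigr)\Big/v_i
  \label{eq:waterfill}
\end{align}
for some $w,\theta>0$ (Appendix~\ref{app:gaussian}). The anchor performs reverse water-filling at level $w$, and the residual is coded with the optimal noise of \citet{theis2022}, which they call DiffC-F$^*$. Taking $\theta\to\infty$ gives the best deterministic encoder, and taking $w\to\infty$ gives DiffC-F$^*$ itself.

\subsection{General data distributions}

The lower bound needs no assumption on the source beyond a second moment.

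\begin{theorem}
\label{thm:converse}
Let $\E\|\X\|^2<\infty$ and $\delta=\delta(R)$. Every realistic codec with rate at most $R$ has $D_k\ge2\delta$ for all $k\ge2$. If moreover $D_1\le2\delta/(1+\alpha)$ for some $\alpha\in[0,1]$, then
\begin{align}
  D_k\ge\frac{2\delta}{1+\alpha}\,\bigl(1+\alpha+\dots+\alpha^{k-1}\bigr)\qquad\text{for all }k\ge2 .
  \label{eq:converse}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

The theorem holds at every block length, since $n$ copies of the source at rate $nR$ have distortion-rate function $n\delta(R)$. It also extends to chains of different codecs, to approximate realism, and to codecs that share a short key across generations, provided that every stage meets the distortion constraint (Corollary~\ref{cor:robust} in Appendix~\ref{app:converse}).

Our next result shows that the bound is sharp far beyond the Gaussian case.

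\begin{theorem}
\label{thm:tight}
Let $\X$ have a finite second moment and finite differential entropy, and fix $\alpha\in[0,1)$. There are numbers $c(R)$, tending to $1$ as $R\to\infty$, such that
\begin{align}
  d_k=c(R)\,\frac{2\delta(R)}{1+\alpha}\,\bigl(1+\alpha+\dots+\alpha^{k-1}\bigr),\qquad k\ge1,
\end{align}
is achievable at every sufficiently large rate $R$. If $\X\sim\X'+\eta\U$ for some $\eta>0$ and some $\X'$ independent of $\U\sim\N(0,\mathbf{I})$, we can take $c(R)=1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tight}.
\end{proof}

At low rates, or for discrete data, the trade-off can depend on more than $\delta(R)$. It still has a single-letter description if we constrain the first generation and the worst later one.

\begin{theorem}
\label{thm:longrun}
Let $\X$ be bounded. The sequence $(d_1,d_\infty,d_\infty,\dots)$ is achievable at rate $R$ if and only if there are random variables $V$ and $\hatX$ with $(V,\hatX)\sim(V,\X)$ and
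\begin{align}
  R\ge I[\X,(V,\hatX)],\qquad
  d_1\ge\E\|\X-\hatX\|^2,\qquad
  d_\infty\ge2\mmse(\X\mid V).
  \label{eq:single}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:longrun}.
\end{proof}

Here $V$ plays the role of the anchor, and realism has to hold conditionally on it. The converse shows that anchors are unavoidable: in the long-run average, whatever a codec retains of the original is carried by a statistic that each pass preserves exactly. A constant $V$ gives the usual single-pass limit,
\begin{align}
  R^\circ(d)=\min\bigl\{I[\X,\hatX]:\hatX\sim\X,\ \E\|\X-\hatX\|^2\le d\bigr\}.
\end{align}
At that limit no rate is left for an anchor.

\begin{corollary}
\label{cor:forget}
Let $\X$ be bounded and $d_1>0$. If $(d_1,d_\infty,d_\infty,\dots)$ is achievable at rate $R^\circ(d_1)$, then $d_\infty\ge2\,\E\|\X-\E\X\|^2$, which is the distortion of an independent sample.
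\end{corollary}
\begin{proof}
See Appendix~\ref{app:longrun}.
\end{proof}

Finally, we bound the generation loss of DiffC from above. For an arbitrary realistic codec the triangle inequality gives only $D_k\le k^2D_1$, and a high-rate codec that slightly rotates a circularly symmetric source comes close to this. The chain of DiffC-A is reversible, so it satisfies $D_k\le kD_1$ \citep{ball1992}. Nothing in the definition of DiffC-F makes its chain reversible, and it might seem that the flow could push successive generations in a consistent direction. The growth is nevertheless at most linear.

\begin{theorem}
\label{thm:diffc}
Let $\X$ be bounded and $\Y=\X+\eta\U$ with $\eta>0$. For all $k\ge1$, DiffC-F satisfies
\begin{align}
  D_k\le4k\mmse(\X\mid\Y)\le4kD_1 .
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:diffc}.
\end{proof}

Linear growth does occur. For a smooth density with finite Fisher information, $D_k/D_1\to k$ as $\eta\to0$ (Appendix~\ref{app:diffc}). This is the growth that Theorem~\ref{thm:converse} requires of any codec with the full 3 dB gain.

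\section{Discussion}

Under perfect realism, shared randomness improves the first generation at the expense of the third and all later ones. Generation loss is thus inherent in the gain that DiffC-F obtains over deterministic encoders, and a better diffusion model cannot remove it. Our results also give the quantizer a role that a single-pass analysis misses. An anchor cannot improve on the optimal $D_1$, but some exactly preserved statistic is needed if anything is to survive many passes. Table~\ref{tab:db} suggests that data which is likely to be recompressed should be coded with a mixture of the two mechanisms.

The independence of the seeds matters. A key of entropy $C$ shared by all generations weakens our bound no more than $C$ extra nats of rate would (Corollary~\ref{cor:robust}). If the entire seed is reused, the bound fails. A decoder that is deterministic given the seed has countably many outputs, and for a source with a density the encoder can be changed to recognize them without affecting the first pass.

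Our constructions use long blocks and exact transport maps, and we have not tested them on images. Two theoretical questions remain open. We do not know the full set of achievable sequences for non-Gaussian sources at low rates, and we do not know the best constant in Theorem~\ref{thm:diffc}.

\appendix

\section{Known results}
\label{app:known}

We use the following facts. A \emph{self-coupling} of $\mu$ is the law of a pair $(\X,\X')$ whose two marginals are $\mu$. Its \emph{information} is $I[\X,\X']$ and its \emph{distortion} is $\E\|\X-\X'\|^2$.

\begin{enumerate}
\item[(F1)] Any channel whose input and output have mutual information of $I$ bits can be realized exactly by a codec with expected length at most $I+\log_2(I+1)+5$ bits \citep{li2018}. To prove achievability it therefore suffices to construct, for arbitrarily large $n$, a channel with the required distortions and mutual information.

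\item[(F2)] Let $R_\X$ be the rate-distortion function of $\X$. For $d,\eps>0$ and all large $n$, there is a quantizer of $n$ copies of $\X$ with at most $e^{n(R_\X(d)+\eps)}$ cells and distortion at most $nd(1+\eps)$. If $h[\X]$ is finite, the Shannon lower bound gives $\delta(R)\ge\frac{M}{2\pi e}e^{2(h[\X]-R)/M}$ \citep{berger1971}. In that case the gap
\begin{align}
  \Gamma(v)=R_\X(Mv)-h[\X]+\tfrac M2\ln(2\pi ev)\ge0
\end{align}
tends to $0$ as $v\to0$ \citep{linder1994}.

\item[(F3)] Between two distributions with densities and finite second moments, the $W_2$-optimal coupling is given by a map that is invertible almost everywhere \citep[Brenier's theorem; see][Theorem~2.12]{villani2003}. If $\gamma=\N(\cc,\diag(v_i))$, then $W_2^2(\mu,\gamma)\le2\max_iv_i\cdot\KL{\mu}{\gamma}$ \citep{talagrand1996}.

\item[(F4)] If $Q$ is a product of $n$ distributions, any $\nu$ can be coupled with $Q$ so that the expected number of differing coordinates is at most $\sqrt{n\KL{\nu}{Q}/2}$ \citep{marton1996}.

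\item[(F5)] Let $\mu$ have compact support and let $\lambda\ge0$. Among self-couplings of $\mu$, information plus $\lambda$ times distortion has a unique minimizer. Its density with respect to $\mu\otimes\mu$ is $a(\x)b(\x')e^{-\lambda\|\x-\x'\|^2}$, with $a$ and $b$ positive and bounded \citep{nutz2022}. By uniqueness the minimizer is symmetric, so we can take $b=a$.
\end{enumerate}

\section{An inequality for Markov chains}

\begin{lemma}
\label{lem:markov}
Let $k\ge2$, let $S_0,\dots,S_k$ be a Markov chain, and let $\X_j$ be a square-integrable function of $S_j$ with values in a Euclidean space. Suppose that for all $j<k$,
\begin{align}
  \mmse(\X_j\mid S_{j+1})\ge\delta^-,\qquad \mmse(\X_{j+1}\mid S_j)\ge\delta^+ ,
\end{align}
and put $\delta=(\delta^-+\delta^+)/2$. Then $\E\|\X_k-\X_0\|^2\ge2\delta$. If in addition $\alpha\in[0,1]$ and $\E\|\X_{j+1}-\X_j\|^2\le D:=2\delta/(1+\alpha)$ for all $j<k$, then
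\begin{align}
  \E\|\X_k-\X_0\|^2\ge D\,(1+\alpha+\dots+\alpha^{k-1}).
\end{align}
\end{lemma}
\begin{proof}
Write $d(i,j)=\E\|\X_i-\X_j\|^2$ and $s_i=d(i,i+1)$. Fix $i\ge0$ and $j\le k$ with $j\ge i+2$. Given $(S_{i+1},S_{j-1})$, the vectors $\X_{i+1}$ and $\X_{j-1}$ are constant, while $\X_i$ and $\X_j$ are independent. The conditional law of $\X_i$ depends only on $S_{i+1}$, and that of $\X_j$ only on $S_{j-1}$. A second moment is at least a variance, so for any real $\alpha$,
\begin{align}
  \E\|\X_i-\alpha\X_{i+1}+\alpha\X_{j-1}-\X_j\|^2
  \ge\mmse(\X_i\mid S_{i+1})+\mmse(\X_j\mid S_{j-1})\ge2\delta .
  \label{eq:four}
\end{align}
Taking $\alpha=0$, $i=0$ and $j=k$ proves the first claim, and also the second claim for $\alpha=0$.

Now let $\alpha>0$. When $\sum_ac_a=0$, we have $\|\sum_ac_a\x_a\|^2=-\sum_{a<b}c_ac_b\|\x_a-\x_b\|^2$. Eq.~\ref{eq:four} therefore reads
\begin{align}
  d(i,j)-\alpha d(i+1,j)-\alpha d(i,j-1)+\alpha^2d(i+1,j-1)\ge2\delta-\alpha s_i-\alpha s_{j-1}.
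\end{align}
Multiply by $\alpha^{k-(j-i)}$ and put $F(i,j)=\alpha^{k-(j-i)}d(i,j)$. The left side becomes
\begin{align}
  F(i,j)-F(i+1,j)-F(i,j-1)+F(i+1,j-1).
\end{align}
Its sum over $j=i+2,\dots,k$ is $F(i,k)-F(i+1,k)-F(i,i+1)$, because $F(i+1,i+1)=0$. Summing this over $i=0,\dots,k-2$ gives $F(0,k)-\sum_{i<k}F(i,i+1)$. Hence
\begin{align}
  d(0,k)\ge\alpha^{k-1}\sum_{i<k}s_i+\sum_{j\ge i+2}\alpha^{k-(j-i)}\bigl(2\delta-\alpha s_i-\alpha s_{j-1}\bigr).
\end{align}
Every $s_l$ occurs in at least one term of the second sum with $j-i=2$, where it has coefficient $-\alpha^{k-1}$. So the right side is nonincreasing in each $s_l$, and we may replace all of them by $D$. There are $m+1$ pairs with $k-(j-i)=m$, and $2\delta-2\alpha D=(1-\alpha)D$. Thus
\begin{align}
  d(0,k)\ge D\Bigl(k\alpha^{k-1}+(1-\alpha)\sum_{m=0}^{k-2}(m+1)\alpha^m\Bigr)=D\sum_{m=0}^{k-1}\alpha^m .
\end{align}
\end{proof}

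\section{Anchored DiffC}
\label{app:anchor}

In the following lemma $\X$ may have any dimension. We will apply it to blocks.

\begin{lemma}
\label{lem:anchor}
Let $\X$ have a finite second moment and finite differential entropy. Let $J=q(\X)$ take finitely many values, with reproduction points $\cc_j$. For $v_i>0$ and $\alpha_i\in[0,1)$, put
\begin{align}
  \kappa=H[J]-h[\X]+\frac12\sum_i\Bigl(\ln(2\pi v_i)+\frac{\E(X_i-c_{J,i})^2}{v_i}\Bigr).
\end{align}
There is a channel with $\hatX\sim\X$ and $I[\X,\hatX]=H[J]-\frac12\sum_i\ln(1-\alpha_i^2)$ such that for all $k\ge1$,
\begin{align}
  \sqrt{D_k}\le\Bigl(2\sum_iv_i(1-\alpha_i^k)\Bigr)^{1/2}+2\Bigl(2\kappa\max_iv_i\Bigr)^{1/2}.
\end{align}
\end{lemma}
\begin{proof}
Let $\nu_j$ be the law of $\X$ given $J=j$, and let $\gamma_j=\N(\cc_j,\diag(v_i))$. Since $h[\X\mid J]=h[\X]-H[J]$, we have $\kappa=\E\,\KL{\nu_J}{\gamma_J}$. Let $\phi_j$ be the optimal transport map from $\nu_j$ to $\gamma_j$, and put $\G=\phi_J(\X)-\cc_J$. Then $\G\sim\N(0,\diag(v_i))$ is independent of $J$, and (F3) gives
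\begin{align}
  \E\|\X-\cc_J-\G\|^2\le2\kappa\max_iv_i .
  \label{eq:close}
\end{align}
Draw $\G'$ by Eq.~\ref{eq:ar} and output $\hatX=\phi_J^{-1}(\cc_J+\G')$. Since $(J,\G')\sim(J,\G)$, the law of $\hatX$ given $J=j$ is $\nu_j$. So $\hatX\sim\X$, and almost surely $q(\hatX)=J$ and $\phi_J(\hatX)-\cc_J=\G'$. It follows that $I[\X,\hatX]=I[(J,\G),(J,\G')]=H[J]+I[\G,\G']$, which is the stated value.

It also follows that generation $k$ corresponds to a pair $(J,\G_k)$, where $\G_k$ is obtained by iterating Eq.~\ref{eq:ar}. We have $\E\|\G_k-\G_0\|^2=2\sum_iv_i(1-\alpha_i^k)$, and Eq.~\ref{eq:close} holds for every $(\X_k,\G_k)$ by stationarity. The claim is now the triangle inequality applied to
\begin{align}
  \X_k-\X_0=(\G_k-\G_0)+(\X_k-\cc_J-\G_k)-(\X_0-\cc_J-\G_0).
\end{align}
\end{proof}

The transport error enters only at the two ends of the chain. This is why the bound is uniform in $k$.

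\section{Proof of Theorem~\ref{thm:gaussian}}
\label{app:gaussian}

\begin{proof}
\emph{Achievability.} By (F2), the $n$ copies of component $i$ can be quantized with entropy at most $n(\frac12\ln(\lambda_i/v_i)+\eps)$ and distortion at most $nv_i(1+\eps)$. Let $J$ collect the $M$ indices. Apply Lemma~\ref{lem:anchor} to the block, using $v_i$ and $\alpha_i$ for every copy of component $i$. The block has differential entropy $\frac n2\sum_i\ln(2\pi e\lambda_i)$, so $\kappa\le\frac32nM\eps$. Letting $\eps\to0$ and using (F1) gives Eq.~\ref{eq:gaussian}.

\emph{Converse.} Consider a realistic codec for $n$ copies with rate at most $n(R+\eps)$ and $D_k\le n(d_k+\eps)$. Let $S_j$ be the whole block in generation $j$, and let $\X_j^i\in\mathbb{R}^n$ collect its $i$th components. Define
\begin{align}
  \delta_i^-=\tfrac1n\mmse(\X_0^i\mid S_1),\qquad
  \delta_i^+=\tfrac1n\mmse(\X_1^i\mid S_0),\qquad
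  D_{k,i}=\tfrac1n\E\|\X_k^i-\X_0^i\|^2 ,
\end{align}
and $\delta_i=(\delta_i^-+\delta_i^+)/2\le\lambda_i$. A Gaussian maximizes entropy for given second moments, so $h[S_0\mid S_1]\le\frac n2\sum_i\ln(2\pi e\delta_i^-)$. The same holds for $h[S_1\mid S_0]$ with $\delta_i^+$. Both blocks have the law of the source, and so
\begin{align}
  R+\eps\ge\frac1nI[S_0,S_1]\ge\frac12\sum_i\ln\frac{\lambda_i}{\sqrt{\delta_i^-\delta_i^+}}\ge\frac12\sum_i\ln\frac{\lambda_i}{\delta_i}.
  \label{eq:rate}
\end{align}
In particular $\delta_i>0$. For each $i$ we now find $v_i\in(0,\lambda_i]$ and $\alpha_i\in[0,1)$ with
\begin{align}
  v_i(1-\alpha_i^2)=\delta_i\qquad\text{and}\qquad D_{k,i}\ge2v_i(1-\alpha_i^k)\quad\text{for all }k\ge1 .
  \label{eq:component}
\end{align}
If $D_{1,i}\ge2\delta_i$, take $\alpha_i=0$ and $v_i=\delta_i$, and use the first part of Lemma~\ref{lem:markov}.

Otherwise put $\alpha_i=2\delta_i/D_{1,i}-1>0$, noting that $D_{1,i}\ge\delta_i>0$. Let $\rho=1-D_{1,i}/(2\lambda_i)<1$. Estimating $\X_0^i$ by $\rho\X_1^i$, and $\X_1^i$ by $\rho\X_0^i$, shows that
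\begin{align}
  \delta_i\le\lambda_i(1-\rho^2)=D_{1,i}(1+\rho)/2 .
\end{align}
Thus $\alpha_i\le\rho<1$, and $v_i:=D_{1,i}/(2(1-\alpha_i))$ is at most $D_{1,i}/(2(1-\rho))=\lambda_i$. We have $v_i(1-\alpha_i^2)=D_{1,i}(1+\alpha_i)/2=\delta_i$. The inequality in Eq.~\ref{eq:component} is an equality for $k=1$, and for $k\ge2$ it is the second part of Lemma~\ref{lem:markov}.

Eqs.~\ref{eq:rate} and~\ref{eq:component} give Eq.~\ref{eq:gaussian} up to $\eps$. For $\eps\le1$ the parameters satisfy $v_i(1-\alpha_i^2)\ge\lambda_ie^{-2(R+1)}$, so they stay in a compact subset of $(0,\lambda_i]\times[0,1)$. Any limit point as $\eps\to0$ satisfies Eq.~\ref{eq:gaussian} exactly.
\end{proof}

To obtain Eq.~\ref{eq:waterfill}, put $c_i=v_i\alpha_i$. Up to constants, a positively weighted sum of $R$, $d_1$ and $\sup_kd_k$ is $\sum_iL(v_i,c_i)$, where
\begin{align}
  L(v,c)=-\tfrac12\ln(v-c^2/v)+\frac{v-c}{2\theta}+\beta v
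\end{align}
for some $\theta,\beta>0$. This function is jointly convex, because $v-c^2/v$ is concave. For fixed $v$ it is minimized where $c/(v^2-c^2)=1/(2\theta)$, that is, at $c=\sqrt{v^2+\theta^2}-\theta$. The resulting function of $v$ is convex, does not depend on $i$, and tends to infinity at both ends of $(0,\infty)$. If $w$ minimizes it, then $\min(\lambda_i,w)$ minimizes it on $(0,\lambda_i]$.

\section{Proof of Theorem~\ref{thm:converse}}
\label{app:converse}

\begin{proof}
Every $\X_j$ has the law of $\X$, and $I[\X_j,\X_{j+1}]\le R$. By data processing, $\E[\X_j\mid\X_{j+1}]$ has mutual information at most $R$ with $\X_j$, so $\mmse(\X_j\mid\X_{j+1})\ge\delta(R)$. Mutual information is symmetric and $\X_{j+1}\sim\X$, so the same argument gives $\mmse(\X_{j+1}\mid\X_j)\ge\delta(R)$. Apply Lemma~\ref{lem:markov} with $S_j=\X_j$.
\end{proof}

Lemma~\ref{lem:markov} does not assume stationarity, which gives the following extension.

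\begin{corollary}
\label{cor:robust}
Let $\X_0\sim\X$ pass through $k\ge2$ codecs, not necessarily the same or realistic. They may all read a key $Q$ with $H[Q]\le C$, and their other randomness is drawn afresh. Suppose that each has rate at most $R$ on the input it receives, and that the law of each $\X_j$ is within $W_2$-distance $\eps\le\sqrt{\delta(R+C)}$ of the law of $\X$. Put $\delta=(\sqrt{\delta(R+C)}-\eps)^2$. If $\alpha\in[0,1]$ and $\E\|\X_{j+1}-\X_j\|^2\le2\delta/(1+\alpha)$ for all $j<k$, then $D_k$ satisfies the bound in Eq.~\ref{eq:converse}.
\end{corollary}
\begin{proof}
The pairs $S_j=(\X_j,Q)$ form a Markov chain, and $I[\X_j,\X_{j+1}\mid Q]\le R$. So both $I[\X_j,S_{j+1}]$ and $I[\X_{j+1},S_j]$ are at most $R+C$. Couple a copy $\X'$ of the source optimally with $\X_j$, independently of everything else given $\X_j$. Then $I[\X',S_{j+1}]\le R+C$, and
\begin{align}
  \sqrt{\delta(R+C)}\le\sqrt{\mmse(\X'\mid S_{j+1})}\le\sqrt{\mmse(\X_j\mid S_{j+1})}+\eps .
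\end{align}
The same argument applies to $\mmse(\X_{j+1}\mid S_j)$. Now use Lemma~\ref{lem:markov}.
\end{proof}

\section{Proof of Theorem~\ref{thm:tight}}
\label{app:tight}

\begin{proof}
The function $R_\X$ is finite, continuous and nonincreasing on $(0,\infty)$, and it tends to infinity at $0$. For large $R$ we can therefore choose $v$ with
\begin{align}
  R=R_\X(Mv)-\tfrac M2\ln(1-\alpha^2),
\end{align}
and $v\to0$ as $R\to\infty$. Write $\Gamma=\Gamma(v)$. Take the quantizer of (F2) with $d=Mv$, and apply Lemma~\ref{lem:anchor} with all $v_i=v$ and $\alpha_i=\alpha$. The mutual information is at most $n(R+\eps)$, and $\kappa\le n(\Gamma+\eps+M\eps/2)$. Letting $\eps\to0$ shows that
\begin{align}
  d_k'=2Mv\Bigl(\sqrt{1-\alpha^k}+2\sqrt{\Gamma/M}\Bigr)^2
\end{align}
is achievable at rate $R$. The Shannon lower bound gives $\delta(R)\ge Mv(1-\alpha^2)e^{-2\Gamma/M}$. Since $1-\alpha^k\ge1-\alpha$,
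\begin{align}
  d_k'\le c(R)\,\frac{2\delta(R)}{1+\alpha}\cdot\frac{1-\alpha^k}{1-\alpha},
  \qquad\text{where}\qquad
  c(R)=e^{2\Gamma/M}\Bigl(1+2\sqrt{\tfrac{\Gamma}{M(1-\alpha)}}\Bigr)^2 .
\end{align}
By (F2), $c(R)\to1$. If $\X\sim\X'+\eta\U$ and $v\le\eta^2$, we can write $\X=\X''+\sqrt v\,\U'$ with $\U'\sim\N(0,\mathbf{I})$ independent of $\X''$. Then $R_\X(Mv)\le I[\X,\X'']=h[\X]-\frac M2\ln(2\pi ev)$, so $\Gamma=0$ and $c(R)=1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:longrun}}
\label{app:longrun}

Call a self-coupling $(\X,\X')$ of $\mu$ \emph{positive} if it is symmetric and $\E[f(\X)f(\X')]\ge0$ for all $f\in L^2(\mu)$. Positivity will let us control all generations at once.

\begin{lemma}
\label{lem:positive}
Let $\mu$ have compact support.
\begin{enumerate}
\item[(a)] The stationary chain generated by a positive self-coupling has $D_k\le2\,\E\|\X-\E\X\|^2$ for all $k$.
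\item[(b)] If some self-coupling has information $I<\infty$ and distortion $D$, then for every $\eps>0$ some positive self-coupling has information at most $I+\eps$ and distortion at most $D+\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The transition operator is self-adjoint and positive semidefinite on $L^2(\mu)$, and so are its powers. Hence $\E\langle\X_0-\E\X,\X_k-\E\X\rangle\ge0$.

(b) Let $\mathcal{A}$ be the closure of the set of pairs that are coordinatewise at least the information and distortion of some positive self-coupling. Mixtures of positive self-couplings are positive, and information is convex when the marginals are fixed, so $\mathcal{A}$ is convex. If $(I,D)\notin\mathcal{A}$, there are $\beta,\lambda\ge0$ with
\begin{align}
  \beta I+\lambda D<\inf_{(I',D')\in\mathcal{A}}(\beta I'+\lambda D').
\end{align}
Since $I<\infty$ and $I'\ge0$, this stays true if we increase $\beta$ slightly, so after rescaling we may take $\beta=1$. But the minimizer in (F5) is positive, because the Gaussian kernel is positive semidefinite. It gives a point of $\mathcal{A}$ with $I'+\lambda D'\le I+\lambda D$, a contradiction.
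\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:longrun}]
\emph{Converse.} Take a realistic codec for $n$ copies that achieves the sequence up to $\eps$, and let $\X_k$ denote the whole block. The operator $Kf(\x)=\E[f(\X_1)\mid\X_0=\x]$ is a contraction on square-integrable vector-valued functions. By the mean ergodic theorem, $\frac1m\sum_{k=1}^mK^k\mathrm{id}$ converges to the orthogonal projection $f$ of the identity map onto the fixed points of $K$. We have
\begin{align}
  \E\|f(\X_1)-f(\X_0)\|^2=2\|f\|^2-2\langle f,Kf\rangle=0 ,
\end{align}
so $A:=f(\X_0)=f(\X_1)$ almost surely. In particular $(A,\X_0)\sim(A,\X_1)$. Since $D_k=2\|\mathrm{id}\|^2-2\langle\mathrm{id},K^k\mathrm{id}\rangle$,
\begin{align}
  n(d_\infty+\eps)\ge\lim_{m\to\infty}\frac1m\sum_{k=1}^mD_k=2\,\E\|\X_0-A\|^2\ge2\mmse(\X_0\mid A).
\end{align}
Write $\X_{k,t}$ for the $t$th copy in generation $k$. The copies in $\X_0$ are independent, so
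\begin{align}
  n(R+\eps)\ge I[\X_0,\X_1]=I[\X_0,(A,\X_1)]\ge\sum_{t=1}^nI[\X_{0,t},(A,\X_{1,t})].
\end{align}
Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Then $\X=\X_{0,T}$, $\hatX=\X_{1,T}$ and $V=(A,T)$ satisfy $(V,\hatX)\sim(V,\X)$ and Eq.~\ref{eq:single} up to $\eps$.

To remove $\eps$, let $\pi_V$ be the conditional law of $(\X,\hatX)$ given $V$, and let $\mu_V$ be its common marginal. The three quantities in Eq.~\ref{eq:single} are the expectations of $\KL{\pi_V}{P_\X\otimes\mu_V}$, of the distortion of $\pi_V$, and of twice the total variance of $\mu_V$. All are weakly lower semicontinuous functions of the law of $\pi_V$. The admissible laws are those on self-couplings over the support of $\X$ with $\E\mu_V=P_\X$, and they form a weakly compact set. A limit point as $\eps\to0$ satisfies Eq.~\ref{eq:single}.

\emph{Achievability.} Let $(V,\X,\hatX)$ satisfy Eq.~\ref{eq:single}. Put $I_0=I[\X,V]$ and $I_1=I[\X,\hatX\mid V]$, so that $I_0+I_1\le R$. Let $B$ be the diameter of the support of $\X$, and let $\iota(\x,v)=\ln\frac{d\mu_v}{dP_\X}(\x)$. Call a pair of sequences $(\x_t,v_t)_{t\le n}$ \emph{typical} if the averages over $t$ of the following four quantities are within $\eps$ of their expectations: $\iota(\x_t,v_t)$, the information of $\pi_{v_t}$, the distortion of $\pi_{v_t}$, and the total variance of $\mu_{v_t}$. By the law of large numbers, $n$ independent copies of $(\X,V)$ are typical with probability tending to one.

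Draw $N=\lceil e^{n(I_0+2\eps)}\rceil$ independent codewords from $P_V^{\otimes n}$. For a source block $\x$, let $a(\x)$ be the conditional probability of typicality under the joint law. One codeword is typical with $\x$ with probability at least $a(\x)b$, where $b=e^{-n(I_0+\eps)}$. Since $(1-ab)^N\le1-a+e^{-bN}$, the probability that no codeword is typical with the source block tends to zero. Fix codebooks $v(1),\dots,v(N)$ for which this holds.

Let $J$ be the index of the first codeword typical with the block, or $0$ if there is none. Let $p_j=P(J=j)$, let $\nu_j$ be the law of the block given $J=j$, and let $Q_j=\bigotimes_t\mu_{v_t(j)}$. For $j\ge1$ with $p_j>0$, typicality gives $\KL{\nu_j}{Q_j}\le-\ln p_j-n(I_0-\eps)$. For large $n$, therefore,
\begin{align}
  \sum_{j\ge1}p_j\KL{\nu_j}{Q_j}\le\ln(N+1)-(1-p_0)n(I_0-\eps)\le4\eps n .
\end{align}
Put $w_j=W_2(\nu_j,Q_j)$. By (F4) and the Cauchy--Schwarz inequality,
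\begin{align}
  \sum_{j\ge1}p_jw_j^2\le nB^2\sqrt{2\eps}.
  \label{eq:marton}
\end{align}

For $j\ge1$, build a self-coupling of $\nu_j$ in three steps. Move from $\nu_j$ to $Q_j$ by an optimal coupling, apply $\bigotimes_t\pi_{v_t(j)}$, and move back by an optimal coupling. By data processing, its information is at most $n(I_1+\eps)$. By the triangle inequality, its distortion is at most $(\sqrt{n(d_1+\eps)}+2w_j)^2$, and the total variance of $\nu_j$ is at most $(\sqrt{n(d_\infty/2+\eps)}+w_j)^2$. By Lemma~\ref{lem:positive}(b) we can replace this self-coupling by a positive one, at an extra cost of $\eps$ in information and distortion. For $j=0$ we use the independent self-coupling. It is positive, has no information, and has distortion at most $nB^2$.

The channel computes $J$ and applies the self-coupling of that cell. It preserves the source distribution and the value of $J$. Its mutual information is $H[J]+I[\X_0,\X_1\mid J]$, which is at most $n(R+4\eps)$ for large $n$. By Lemma~\ref{lem:positive}(a), Eq.~\ref{eq:marton} and Minkowski's inequality,
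\begin{align}
  D_1/n&\le\Bigl(\sqrt{d_1+\eps}+2B(2\eps)^{1/4}\Bigr)^2+\eps+p_0B^2,\\
  \sup_kD_k/n&\le2\Bigl(\sqrt{d_\infty/2+\eps}+B(2\eps)^{1/4}\Bigr)^2+p_0B^2 .
\end{align}
Let $n\to\infty$ and then $\eps\to0$, and apply (F1).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:forget}]
Let $(V,\hatX)$ be given by Theorem~\ref{thm:longrun}. Then
\begin{align}
  R^\circ(d_1)\ge I[\X,\hatX]+I[\X,V\mid\hatX]\ge R^\circ(d_1)+I[\X,V\mid\hatX].
\end{align}
The function $R^\circ$ is convex and nonincreasing. It is finite on $(0,\infty)$, as we see by resampling within the cells of a fine finite partition. Hence $I[\X,V\mid\hatX]=0$. Since $I[\X,V]=I[\hatX,V]<\infty$, the chain rule also gives $I[\hatX,V\mid\X]=0$. So for every measurable set $E$ there are functions $g,g'$ with
\begin{align}
  P(V\in E\mid\X,\hatX)=g(\X)=g'(\hatX)\quad\text{almost surely.}
\end{align}
Let $-\lambda\le0$ be a subgradient of $R^\circ$ at $d_1$. The law of $(\X,\hatX)$ minimizes information plus $\lambda$ times distortion, so by (F5) it is equivalent to $P_\X\otimes P_\X$. Thus $g(\X)=g'(\hatX)$ also holds for independent copies, and $g$ is constant. It follows that $V$ is independent of $\X$, and $\mmse(\X\mid V)=\E\|\X-\E\X\|^2$.
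\end{proof}

\section{Proof of Theorem~\ref{thm:diffc}}
\label{app:diffc}

Let $\X$ be bounded. The velocity in Eq.~\ref{eq:flow} is $w_r(\y)=\E[\U\mid\X+r\U=\y]$. It is smooth, and it is uniformly Lipschitz in $\y$ for $r$ bounded away from zero. So the flow $\Phi_r$ from level $r\in(0,\eta]$ to level $\eta$ is a diffeomorphism, and it carries the law of $\X+r\U$ to the law of $\Y$. Since $\E\|w_r(\X+r\U)\|^2\le M$, the reconstruction
\begin{align}
  \hatX=\Y-\int_0^\eta w_r\bigl(\Phi_r^{-1}(\Y)\bigr)\,dr
  \label{eq:endpoint}
\end{align}
is well defined almost surely and in $L^2$, and $\hatX\sim\X$.

\begin{lemma}
\label{lem:drift}
For every bounded measurable $g:\mathbb{R}^M\to\mathbb{R}^M$,
\begin{align}
  \E\langle\X-\hatX,g(\X)\rangle\le\sqrt{\mmse(\X\mid\Y)\,\mmse(g(\X)\mid\Y)} .
\end{align}
\end{lemma}
\begin{proof}
Let $u(\y)=\E[g(\X)\mid\Y=\y]$. Differentiating Bayes' rule gives
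\begin{align}
  \nabla u(\y)=\eta^{-2}\,\E\bigl[(g(\X)-u(\y))(\X-m_\eta(\y))^\top\mid\Y=\y\bigr].
  \label{eq:cov}
\end{align}
In the same way, $\nabla m_s$ is a multiple of a covariance matrix, so $\nabla w_s=(\mathbf{I}-\nabla m_s)/s\preceq\mathbf{I}/s$. A tangent vector $\mathbf{z}_s$ carried by the flow thus satisfies $\frac{d}{ds}\|\mathbf{z}_s\|^2\le\frac2s\|\mathbf{z}_s\|^2$. Consequently the matrix $\mathbf{J}_r=\nabla\Phi_r(\Phi_r^{-1}(\Y))$ has operator norm at most $\eta/r$.

Since $\Y-\X$ is centered and independent of $\X$, and $\hatX$ is a function of $\Y$, Eq.~\ref{eq:endpoint} gives
\begin{align}
  \E\langle\X-\hatX,g(\X)\rangle=\E\langle\Y-\hatX,u(\Y)\rangle=\int_0^\eta\E\bigl\langle\U,u(\Phi_r(\X+r\U))\bigr\rangle\,dr .
\end{align}
The map $u\circ\Phi_r$ is bounded and has a bounded derivative. By Gaussian integration by parts and Eq.~\ref{eq:cov}, the integrand equals
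\begin{align}
  r\,\E\operatorname{tr}\bigl(\nabla u(\Y)\mathbf{J}_r\bigr)=\frac r{\eta^2}\,\E\bigl[(\X-m_\eta(\Y))^\top\mathbf{J}_r\,(g(\X)-u(\Y))\bigr].
\end{align}
By the Cauchy--Schwarz inequality this is at most $\eta^{-1}\sqrt{\mmse(\X\mid\Y)\mmse(g(\X)\mid\Y)}$. Integrating over $r$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diffc}]
Put $e=\mmse(\X\mid\Y)$, $g_j(\X_j)=\E[\X_0\mid\X_j]$ and $a_j=\E\|g_j(\X_j)\|^2$. Let $\Y_j$ be the noisy copy of $\X_j$ from which $\X_{j+1}$ is computed. By the Markov property, $\E[g_j(\X_j)\mid\X_{j+1}]=g_{j+1}(\X_{j+1})$. Since $\X_{j+1}$ is a function of $\Y_j$,
\begin{align}
  \mmse(g_j(\X_j)\mid\Y_j)\le\mmse(g_j(\X_j)\mid\X_{j+1})=a_j-a_{j+1}.
\end{align}
Using stationarity, the Markov property and Lemma~\ref{lem:drift} in turn, with $D_0=0$,
\begin{align}
  D_{j+1}-D_j=2\,\E\langle\X_j-\X_{j+1},\X_0\rangle=2\,\E\langle\X_j-\X_{j+1},g_j(\X_j)\rangle\le2\sqrt{e\,(a_j-a_{j+1})}.
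\end{align}
Summing over $j<k$ gives $D_k\le2\sqrt{ke\,(a_0-a_k)}$. But $a_0-a_k=\mmse(\X_0\mid\X_k)\le D_k$, so $D_k\le4ke$. Finally $e\le D_1$, because $\hatX$ is a function of $\Y$.
\end{proof}

For the high-rate limit, suppose that $\X$ has a smooth density $p$ with $\mathcal{I}=\E\|\nabla\ln p(\X)\|^2<\infty$. \citet[Appendix~F]{theis2022} show that $\E\|\hatX-\Y\|^2\le\eta^4\mathcal{I}/4$. Since $\X_k-\X_0=\eta\sum_{j<k}\U_j+\sum_{j<k}(\X_{j+1}-\Y_j)$ with independent $\U_j$, we get
\begin{align}
  \bigl|\sqrt{D_k}-\eta\sqrt{kM}\bigr|\le k\eta^2\sqrt{\mathcal{I}}/2 ,
\end{align}
and therefore $D_k/D_1\to k$ as $\eta\to0$.

\end{document}
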